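\documentclass[9pt,conference]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Losing one latent dimension reduces the worst-case ranking accuracy of every encoder to chance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
An encoder in a recommender system should shorten feature vectors while keeping the order of their dot products. Susman showed that an encoder which does both exactly, and preserves non-zero vectors, cannot vanish at the origin. We show that exact order preservation makes such an encoder constant, and that the obstruction survives when almost half of the comparisons may be wrong. For every $n\ge3$ and $\varepsilon>0$, there is a finite list of comparisons in $\R^n$ on which every encoder into $\R^{n-1}$ has accuracy at most $1/2+\varepsilon$. The same holds for Euclidean distances, where such a collapse was known for latent dimensions of order $\varepsilon^2n$. Both $n-1$ and $1/2$ are optimal. For Gaussian features, we bound the advantage over chance of every encoder into $\R^m$ on the closest $p$-fraction of comparisons. When $m<n/4$, the best advantage has order exactly $p\sqrt{m/n}$. None of these limits depends on the latent activation.

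\section{Introduction}
A recommender system that compresses users and items from $n$ features to $m<n$ needs the compressed vectors to rank items as the original ones did. Susman proved that an encoder which preserves every dot product comparison and every non-zero vector must be non-zero at the origin, and recommended sigmoid-like latent activations on that basis [Susman]. A trained encoder makes mistakes, so it is natural to ask how many are forced. It is known that some are: the signs of all dot products cannot be reproduced in fewer than $n$ dimensions, even if pairs with a small margin are excused [Hatami-a]. With a fixed margin, however, a random projection to constant dimension gets most signs right [Chornomaz]. For Gaussian data, random projections give a Kendall correlation of order $\sqrt{m/n}$ [Sao]. For arbitrary encoders, a collapse to chance when $m=1$ follows from discrepancy bounds such as [Hatami-b]. The strongest general result we know of is in [Arvanitakis]: for $n\ge240$, there are distance comparisons realizable in $\R^n$ on which every embedding of dimension at most $c\varepsilon^2n$ has accuracy at most $1/2+\varepsilon$. Here we show that the collapse already occurs in dimension $n-1$, for both dot products and distances (Proposition 2). We deduce this from a bound on how well any encoder can order nearly tied Gaussian items (Proposition 1). The underlying reason is that a user's ranking has $n-1$ degrees of freedom before encoding and only $m-1$ afterwards, and near ties detect the difference. Testing on nearly orthogonal pairs is an idea found in [Hatami-b]. We combine it with chaining along Haussler's packing bound, a technique used for the discrepancy of half-spaces in [Matou\v{s}ek].

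\section{Desired ranking behavior}
Let $f,g:\R^n\to\R^m$ encode users and items, respectively, where $1\le m<n$. The setting of [Susman] is $f=g$. We do not require non-zero vectors to be preserved. A \emph{comparison} is a triple $(x,u,v)$ consisting of a user and two items, with $\langle x,u\rangle\ne\langle x,v\rangle$. Its \emph{agreement} is
$$A(x,u,v)=\sgn\langle x,u-v\rangle\,\sgn\langle f(x),g(u)-g(v)\rangle,$$
where $\sgn0=0$. We consider three ways of asking that order be preserved.

\begin{enumerate}
\item \emph{Exactly.} Here $f=g$, and for all $x,u,v\in\R^n$,
\begin{equation}\label{exact}
\langle x,u\rangle\le\langle x,v\rangle\implies
\langle f(x),f(u)\rangle\le\langle f(x),f(v)\rangle .
\end{equation}
This is the requirement in [Susman].

\item \emph{Better than chance on random comparisons.} Let $f,g$ be Borel and let $x,u,v$ be independent standard Gaussian vectors. Put
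$$\hat x=x/\|x\|,\quad y=(u-v)/\sqrt2,\quad Z=\langle\hat x,y\rangle .$$
The normalized score gap $Z$ is standard normal and independent of $x$. Let $\Psi(t)=\Pr(|Z|\le t)$. For $0<p\le1$, choose $\eta\in(0,\infty]$ with $\Psi(\eta)=p$, and define
$$\tau_p(f,g)=\E\big[A(x,u,v)\,\big|\,|Z|\le\eta\big].$$
Then $(1+\tau_p)/2$ is the accuracy on the closest $p$-fraction of comparisons, with half credit for a latent tie. In particular, $\tau_1$ is Kendall's rank correlation averaged over users.

\item \emph{Better than chance on a given finite list.} The \emph{accuracy} on a list of comparisons is the average of $(1+A)/2$ over the list. The encoders may be chosen with full knowledge of the list. A constant encoder has accuracy $1/2$.
\end{enumerate}

Throughout, $C$ denotes a positive absolute constant that may change from line to line.

\section{Results}
We begin with the exact requirement.

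\begin{lemma}
If $m<n$ and $f:\R^n\to\R^m$ satisfies \eqref{exact}, then $f$ is constant.
\end{lemma}

\begin{proof}
By \eqref{exact}, $\langle x,u\rangle=\langle x,v\rangle$ implies $\langle f(x),f(u)\rangle=\langle f(x),f(v)\rangle$. As in [Susman], taking $x=v=0$ gives $\langle f(0),f(u)\rangle=\|f(0)\|^2$. Hence $h=f-f(0)$ satisfies
$$\langle h(x),h(u)\rangle=\langle f(x),f(u)\rangle-\|f(0)\|^2,$$
so $h$ also satisfies \eqref{exact}. Since $h(0)=0$, it sends an orthogonal basis to $n$ pairwise orthogonal vectors in $\R^m$. Thus $h(z)=0$ for some $z\ne0$. If $u\notin\R z$, choose $x$ with $\langle x,u\rangle=\langle x,z\rangle=\|u\|^2$. Then
$$\|h(u)\|^2=\langle h(u),h(x)\rangle=\langle h(x),h(z)\rangle=0 .$$
Repeating this step with one such $u$ in place of $z$ shows that $h$ vanishes on $\R z$ as well.
\end{proof}

If $f$ also preserves non-zero vectors, the constant is non-zero. This recovers the proposition of [Susman].

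To allow errors, we need two estimates. Let
$$w(t)=p^{-1}\sgn(t)\mathbf 1[|t|\le\eta],\qquad \kappa(\rho)=\E\,w(Z_1)w(Z_2),$$
where $Z_1,Z_2$ are jointly Gaussian standard normals with correlation $\rho$. Write $\sigma=\sqrt{1-\rho^2}$.

\begin{lemma}
There is a number $\lambda\in[0,4p^2]$ such that, for all $|\rho|<1$ and $0\le q\le3$,
$$|\kappa(\rho)-\lambda\rho|\le13\,p^{q-1}\rho^2\sigma^{-q}.$$
\end{lemma}

\begin{proof}
Expanding the odd function $w$ in orthonormal Hermite polynomials gives
$$\kappa(\rho)=\sum_{j\text{ odd}}c_j^2\rho^j,\qquad \sum_jc_j^2=\E w(Z)^2=1/p .$$
We take $\lambda=c_1^2$, and by oddness we may assume $\rho\ge0$. We first claim that
\begin{equation}\label{kappa}
\kappa(\rho)\le4p^2\rho\,\sigma^{-3}.
\end{equation}
If $\eta>1$, then $p>2/3$, so $\kappa(\rho)\le\rho/p\le4p^2\rho$. If $\eta\le1$, concavity of $\Psi$ gives $p\ge2\eta/3$. Let $\varphi$ be the density of $(Z_1,Z_2)$. For $s,t\ge0$,
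$$\varphi(s,t)-\varphi(s,-t)=\varphi(s,t)\big(1-e^{-2\rho st/\sigma^2}\big)\le\frac{\rho st}{\pi\sigma^3}.$$
Integrating over $[0,\eta]^2$ and multiplying by $2/p^2$ gives $\kappa(\rho)\le\rho\eta^4/(2\pi p^2\sigma^3)$. This proves \eqref{kappa}.

Dividing \eqref{kappa} by $\rho$ and letting $\rho\to0$ gives $\lambda\le4p^2$. Now consider the non-negative remainder $\sum_{j\ge3}c_j^2\rho^j$. For $\rho\le1/2$ it is at most $4\rho^2\kappa(1/2)\le13p^2\rho^2$. For $\rho\ge1/2$ it is at most $\kappa(\rho)\le8p^2\rho^2\sigma^{-3}$. It is also always at most $\rho^2/p$. It is therefore bounded by $13\rho^2\min\{p^2\sigma^{-3},p^{-1}\}$. Finally, bound this minimum by the geometric mean with weights $q/3$ and $1-q/3$.
\end{proof}

Let $\nu$ be the law of $(u,v)$, and write $\langle\cdot,\cdot\rangle_\nu$ for the inner product of $L^2(\nu)$. The function $T_x(u,v)=w(\langle\hat x,y\rangle)$ records how user $x$ resolves near ties, and
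$$\langle T_x,T_{x'}\rangle_\nu=\kappa(\langle\hat x,\hat x'\rangle).$$
The next lemma limits how well $T_x$ can be predicted once users have been sorted into $r$ groups.

\begin{lemma}
Let $r\ge2$ and $0\le q\le\min\{3,\frac56(n-1)\}$. Suppose that the measurable map $x\mapsto D_x\in L^2(\nu)$ takes at most $r$ values, each of norm at most $\Delta$. Then
$$\big|\E\langle T_x,D_x\rangle_\nu\big|^2\le C\Delta^2p^{q-1}r^{q/(n-1)}\min\Big\{1,\frac{\log r}{n}\Big\}.$$
\end{lemma}

\begin{proof}
Let $B_i$ be the level sets of the map that have positive probability $\alpha_i$. Pick $i$ with probability $\alpha_i$, and draw $x,x'$ independently from the Gaussian law conditioned on $B_i$. Put $\rho=\langle\hat x,\hat x'\rangle$, so that $|\rho|<1$ almost surely. By Cauchy--Schwarz, the left side of the claim is at most
$$\Delta^2\sum_i\alpha_i\big\|\E[T_x\mid B_i]\big\|_{L^2(\nu)}^2=\Delta^2\,\E\kappa(\rho).$$
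We estimate the two terms of $\E\kappa(\rho)$ given by Lemma 2.

For the linear term, let $z_i=\E[\hat x\mid B_i]$, so that $\E\rho=\sum_i\alpha_i\|z_i\|^2$. A uniform unit vector satisfies $\E e^{\langle\hat x,z\rangle}\le e^{\|z\|^2/(2n)}$, as one sees by comparing even moments with those of a Gaussian. Taking $z=nz_i$ and applying Jensen's inequality on $B_i$ gives
$$\alpha_ie^{n\|z_i\|^2}\le e^{n\|z_i\|^2/2}.$$
Thus $\|z_i\|^2\le(2/n)\log(1/\alpha_i)$, and
\begin{equation}\label{linear}
\E\rho\le\min\{1,(2/n)\log r\}.
\end{equation}

For the remainder, note that if $x$ is fixed and $x'$ is an unconditioned Gaussian, then $\sigma^2$ has density proportional to $s^{(n-3)/2}(1-s)^{-1/2}$ on $(0,1)$. The substitution $s=t^2s'$ shows that $\sigma\le t$ then has probability at most $t^{n-1}$, for $0<t\le1$. For our conditioned pair, it follows that
$$\Pr(\sigma\le t)\le\sum_i\alpha_i\frac{t^{n-1}}{\alpha_i}\le rt^{n-1}.$$
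So $-\log\sigma$ is stochastically dominated by $L=(\log r+\xi)/(n-1)$, where $\xi$ is exponential with mean one. Since $\rho^2\le\min\{1,-2\log\sigma\}$ and $q/(n-1)\le5/6$,
\begin{align}
\E\rho^2\sigma^{-q}&\le\E\big[\min\{1,2L\}e^{qL}\big]\notag\\
&\le r^{q/(n-1)}\,\E\big[\min\{1,2L\}e^{5\xi/6}\big]\notag\\
&\le Cr^{q/(n-1)}\min\{1,(\log r)/n\}.\label{rest}
\end{align}
Lemma 2, \eqref{linear} and \eqref{rest} give the claim, because $\lambda\le4p^2\le4p^{q-1}$.
\end{proof}

We apply this lemma at every scale of the latent space, using two standard facts about VC dimension.
\begin{itemize}
\item If $\psi$ is a fixed function and $\phi$ ranges over a vector space of functions of dimension at most $d$, then the sets $\{\psi+\phi>0\}$ have VC dimension at most $d$ [Wenocur].
\item Under any probability measure, a family of indicators of VC dimension at most $d$ whose pairwise $L^1$ distances are at least $\delta\in(0,1)$ has at most $e(d+1)(2e/\delta)^d$ members [Haussler].
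\end{itemize}

\begin{prop}
Let $n\ge3$, $1\le m<n$ and $0<p\le1$. Set $\beta=1$ if $m<n/4$, and $\beta=(n-m)/(2n)$ otherwise. All Borel encoders $f,g:\R^n\to\R^m$ satisfy
$$|\tau_p(f,g)|\le C\,p^{\beta}\sqrt{m/n}.$$
This remains true if $g(u)-g(v)$ is replaced by any Borel function $G(u,v)\in\R^m$. Conversely, the map $P$ that keeps the first $m$ coordinates satisfies
$$\tau_p(P,P)\ge p\sqrt{m/(2\pi n)}.$$
\end{prop}

\begin{proof}
Let $\mathcal H$ consist of the indicators $\mathbf 1[\langle a,G\rangle>0]$ with $a\in\R^m$. We have
$$\tau_p=\E\big\langle T_x,\ \mathbf 1[\langle f(x),G\rangle>0]-\mathbf 1[\langle -f(x),G\rangle>0]\big\rangle_\nu .$$
Since $f$ is arbitrary, it suffices to bound $I=|\E\langle T_x,h_x\rangle_\nu|$, where $h_x=\mathbf 1[\langle f(x),G\rangle>0]$.

After positive rescaling, the last coordinate of $a$ is $-1$, $0$ or $1$. So $\mathcal H$ is a union of three families of VC dimension at most $m-1$. Taking a maximal separated subset of each gives, for every $j\ge1$, a $2^{-j}$-net $\mathcal N_j\subseteq\mathcal H$ in $L^1(\nu)$ with
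$$|\mathcal N_j|\le3em(2e\,2^j)^{m-1}\le r_j:=12^m2^{j(m-1)}.$$
Fix $J\ge1$. Let $h_x^J$ be a member of $\mathcal N_J$ nearest to $h_x$. For $j=J,\dots,2$, let $h_x^{j-1}$ be a member of $\mathcal N_{j-1}$ nearest to $h_x^j$. Break ties by a fixed ordering, and put $h_x^0=0$.

The increment $h_x^j-h_x^{j-1}$ is determined by $h_x^j$, so it is one of at most $r_j$ functions. Its squared $L^2$ norm equals its $L^1$ norm, which is at most $2^{1-j}$. With $\theta=m/n$, we have
$$r_j^{1/(n-1)}\le12\cdot2^{j\theta},\qquad(\log r_j)/n\le Cj\theta .$$
Apply Lemma 3 to each increment, and use $|T_x|\le1/p$ for $h_x-h_x^J$. For every $q$ allowed in Lemma 3, this gives
\begin{equation}\label{chain}
I\le\frac{2^{-J}}p+Cp^{\frac{q-1}2}\sum_{j=1}^J2^{j(q\theta-1)/2}\sqrt{\min\{1,j\theta\}} .
\end{equation}

\emph{Case 1: $\theta<1/4$.} Then $n\ge5$, so $q=3$ is allowed. The sum is at most $\sqrt\theta\sum_j\sqrt j\,2^{-j/8}$. Letting $J\to\infty$ gives $I\le Cp\sqrt\theta$.

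In the other cases $\sqrt\theta\ge1/2$, so it is enough to show $I\le Cp^\beta$.

\emph{Case 2: $\theta\ge1/4$ and $n\ge5$.} Take $q=3$ and $t=\max\{\theta,1/2\}$. Choose $J\ge1$ with $p^{-1-\beta}\le2^J\le4p^{-1-\beta}$. The sum in \eqref{chain} is at most $C2^{J(3t-1)/2}$, so
$$I\le p^\beta+Cp^{1-(1+\beta)(3t-1)/2}.$$
The last exponent is at least $\beta$ exactly when $(1+\beta)(1+3t)\le4$. If $t=1/2$, this holds because $\beta\le3/8$. Otherwise $t=1-2\beta$, and the product is $4-2\beta-6\beta^2\le4$.

\emph{Case 3: $n\in\{3,4\}$.} Take $q=1+2\beta=2-\theta$. This is allowed, since $q\le5/3$ for $n=3$ and $q\le7/4$ for $n=4$. As $q\theta=1-(1-\theta)^2\le15/16$, the series converges. Letting $J\to\infty$ gives $I\le Cp^\beta$.

For the converse, put $R=\|Px\|/\|x\|$. Given $x$, the variable $Z'=\langle Px,Py\rangle/\|Px\|$ is standard normal and has correlation $R$ with $Z$. By monotonicity and concavity of $\Psi$,
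$$\E[\sgn Z\sgn Z'\mid x,Z]=\Psi\Big(\frac{R|Z|}{\sqrt{1-R^2}}\Big)\ge R\,\Psi(|Z|).$$
Given $|Z|\le\eta$, the variable $\Psi(|Z|)$ is uniform on $[0,p]$ and independent of $x$. Hence $\tau_p(P,P)\ge(p/2)\E R$. Since $R$ and $\|x\|$ are independent, $\E R=\E\|Px\|/\E\|x\|$. The claim follows from $\E\|x\|\le\sqrt n$ and $\E\|Px\|\ge\E\|Px\|_1/\sqrt m=\sqrt{2m/\pi}$.
\end{proof}

An encoder fitted to a finite sample could do better on that sample than on the population. We control this with a subsampling argument in the spirit of [Goldreich]. Let $W(x,y)=p\,w(\langle\hat x,y\rangle)\in\{-1,0,1\}$, with $W(0,y)=0$. For probability measures $\mu,\mu'$ on $\R^n$, define
$$V(\mu,\mu')=\sup_{a,b}\iint W(x,y)\sgn\langle a(x),b(y)\rangle\,d\mu(x)\,d\mu'(y),$$
where $a,b:\R^n\to\R^m$ range over Borel maps.

\begin{lemma}
Let $\mu_N,\mu'_N$ be the empirical measures of independent samples of size $N$ from $\mu,\mu'$. If $0<\delta\le1$ and $N\ge Cm^4\delta^{-5}$, then
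$$\E V(\mu_N,\mu'_N)\le V(\mu,\mu')+\delta .$$
\end{lemma}

\begin{proof}
We show that $\E V(\mu_N,\mu')\le V(\mu,\mu')+\delta/2$, using only that $W$ is Borel with values in $\{-1,0,1\}$. Applying this again with the variables exchanged, conditionally on $\mu_N$, proves the lemma.

For a Borel map $b$, put
$$F_b(x)=\sup_{a\in\R^m}\int W(x,y)\sgn\langle a,b(y)\rangle\,d\mu'(y).$$
Since $L^1(\mu')$ is separable, this supremum may be taken over a countable set that does not depend on $x$. Near maximizers can therefore be chosen measurably. Hence $V(\mu,\mu')=\sup_b\int F_b\,d\mu$, and likewise for $\mu_N$.

Let $Y=(y_1,\dots,y_s)$ be a fresh sample from $\mu'$, where $s\ge2m$. Define $F_{b,Y}$ as $F_b$ is defined, but with the empirical measure of $Y$ in place of $\mu'$. Over a class of sets of VC dimension at most $m$, the expected largest difference between empirical and true measures is at most $C\sqrt{m/s}$ [Vershynin, Theorem 8.3.23]. Apply this to the four classes $\{y:W(x,y)=\pm1,\ \pm\langle a,b(y)\rangle>0\}$, each indexed by $a$. For every $b$ and $x$, we obtain
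$$\E_Y|F_{b,Y}(x)-F_b(x)|\le C\sqrt{m/s}.$$
Consequently,
\begin{multline}\label{sample}
V(\mu_N,\mu')\le V(\mu,\mu')+C\sqrt{m/s}\\
+\E_Y\sup_b\int F_{b,Y}\,d(\mu_N-\mu).
\end{multline}

Fix $Y$. The function $F_{b,Y}$ depends on $b$ only through the set of sign vectors of the row space of the $m\times s$ matrix with columns $b(y_j)$. That set is determined by the signs of the square minors. Indeed, those signs identify a row basis and its chirotope, and a chirotope determines its covectors [Bj\"orner, Chapter 3].

The square minors are at most $(2s)^m$ polynomials of degree at most $m$ in $ms$ variables. Any $k$ polynomials of degree at most $m$ in $\ell$ variables have at most $(Cmk)^\ell$ sign patterns, zeros included [Pollack]. So the number $K$ of possible functions $F_{b,Y}$ satisfies $\log K\le Cm^2s\log s$.

These functions take values in $[-1,1]$. By Hoeffding's maximal inequality, the last term of \eqref{sample} has expectation at most $C\sqrt{m^2s\log s/N}$. Choose $s$ to be a sufficiently large constant times $m/\delta^2$, rounded up. Then $m^2s\log s\le Cm^4\delta^{-3}$, and for $N$ as stated each error term contributes at most $\delta/4$.
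\end{proof}

We can now prove the main result. In its second part, agreement and accuracy are defined with negative squared distance in place of the dot product, both before and after encoding.

\begin{prop}
Let $0<\varepsilon<1/2$, and put
$$M(n,m)=n^4(C/\varepsilon)^{15n/(n-m)}.$$
\begin{enumerate}
\item[(a)] If $n\ge3$ and $1\le m<n$, there is a non-empty list of dot product comparisons among at most $M(n,m)$ unit vectors in $\R^n$ on which every pair of encoders into $\R^m$ has accuracy at most $1/2+\varepsilon$.
\item[(b)] If $1\le d<D$, there is a non-empty list of distance comparisons among at most $M(D+1,d+1)$ points in $\R^D$ on which every pair of encoders into $\R^d$ has accuracy at most $1/2+\varepsilon$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mu=\mu'$ be the standard Gaussian measure on $\R^n$. Take $p=(\varepsilon/C_0)^{2n/(n-m)}$ for a large absolute constant $C_0$. Proposition 1, applied with $G(u,v)=b((u-v)/\sqrt2)$, gives
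$$V(\mu,\mu')\le Cp^{1+\beta}\le\varepsilon p/2 .$$
Apply Lemma 4 with $\delta=\varepsilon p/2$ and the least admissible $N$, which satisfies $3N\le M(n,m)$. For the samples $x_1,\dots,x_N$ and $y_1,\dots,y_N$, we get $\E V(\mu_N,\mu'_N)\le\varepsilon p$.

The set $S=\{(i,j):W(x_i,y_j)\ne0\}$ has expected size $pN^2$. Hence, with positive probability, $N^2V(\mu_N,\mu_N')<2\varepsilon|S|$. Fix such a sample. We may assume that the sample points are distinct, that the points constructed below are distinct, and that no denominator below vanishes, since all this holds almost surely. As $V\ge0$, the set $S$ is non-empty. For all $a_i,b_j\in\R^m$,
\begin{equation}\label{finite}
\frac1{|S|}\sum_{(i,j)\in S}\sgn\langle x_i,y_j\rangle\,\sgn\langle a_i,b_j\rangle<2\varepsilon .
\end{equation}

For (a), use the comparisons $(\hat x_i,\hat y_j,-\hat y_j)$ with $(i,j)\in S$. The accuracy bound is \eqref{finite} with $a_i=f(\hat x_i)$ and $b_j=g(\hat y_j)-g(-\hat y_j)$.

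For (b), take $n=D+1$ and $m=d+1$. Write $x_i=(x_i',s_i)$ and $y_j=(y_j',t_j)$ in $\R^D\times\R$, and define
$$z_i=\frac{x_i'}{s_i},\quad u_j=y_j'-\frac{t_jy_j'}{\|y_j'\|^2},\quad v_j=-y_j'-\frac{t_jy_j'}{\|y_j'\|^2}.$$
Use the comparisons $(z_i,u_j,v_j)$ with $(i,j)\in S$. They satisfy
$$\|z_i-v_j\|^2-\|z_i-u_j\|^2=4\langle x_i,y_j\rangle/s_i\ne0 .$$
Given encoders into $\R^d$, put
\begin{align*}
a_i&=\sgn(s_i)\,\big(f(z_i),1\big),\\
b_j&=\big(2g(u_j)-2g(v_j),\ \|g(v_j)\|^2-\|g(u_j)\|^2\big).
\end{align*}
Then
$$\|f(z_i)-g(v_j)\|^2-\|f(z_i)-g(u_j)\|^2=\sgn(s_i)\langle a_i,b_j\rangle .$$
The two factors $\sgn(s_i)$ cancel in the agreement, so \eqref{finite} applies again.
\end{proof}

Proposition 2 is optimal in both dimension and accuracy, because the identity map has accuracy $1$ and a constant map has accuracy $1/2$. Part (b) replaces the dimension $c\varepsilon^2D$ of [Arvanitakis, Theorems 1.3 and 2.1] by $D-1$. That work counts latent ties as errors, which can only lower the accuracy. Randomized encoders do not help either. The list is fixed in advance, so by averaging, any distribution over encoders orders some comparison on it correctly with probability at most $1/2+\varepsilon$.

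These results also bear on the choice of activation. By Lemma 1, the encoders in the proposition of [Susman] tie every pair of items, so that proposition gives no reason to prefer one activation to another. The limits in Propositions 1 and 2 hold for all activations and architectures. On Gaussian data, when $p=1$ or $m<n/4$, no encoder improves by more than a constant factor on the advantage of $P$, which is linear and vanishes at the origin.

\section{Conclusion}
For $n\ge3$, the ranking accuracy that an encoder can guarantee on every list of comparisons in $\R^n$ is $1$ when $m\ge n$ and exactly $1/2$ when $m<n$. The hard comparisons are near ties. A system that reduces dimension must therefore rely on margins or on further structure in its data. Two quantitative questions remain. We have not determined the best exponent of $p$ in Proposition 1 when $m\ge n/4$. Also, for fixed $\varepsilon$ our lists have polynomial size when $m/n$ is bounded away from $1$, but our bound on their size is exponential in $n$ when $m=n-1$. We do not know whether polynomial size suffices in that case.

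\end{document}
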